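# The Exact Limits of Contractivity for Proportional–Integral Proximal Gradient Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far contraction theory reaches for the *proportional–integral proximal gradient dynamics* (PI–PGD) of Centorrino, Rossi, Bullo and Russo, who proved weak contractivity for equal gains $k_{\rm p}=k_{\rm i}$ and proximal parameter $\gamma\le1/L$. We work in their setting: a $\rho$-strongly convex, $L$-smooth cost with $\rho<L$, a convex regularizer, and full-row-rank affine constraints with $AA^\top\preceq aI$. First, for every positive tuning, we compute the supremum of the Lyapunov exponents over this class. Then we show that the dynamics is weakly contracting on the whole class if and only if
$$\gamma a\,(k_{\rm i}-k_{\rm p})_++\bigl(\gamma(L-\rho)/4-1\bigr)_+^2\le\gamma\rho .$$
For every other positive tuning we construct a problem with a globally exponentially stable equilibrium near which no metric equivalent to the Euclidean one gives weak contraction. For the equality-constrained LASSO, with $\gamma\le 1/L$ and no bound on $A$, the supremum of the exponents is exactly $(k_{\rm i}/k_{\rm p}-1)_+$. Finally, when the inequality fails, arbitrarily small sinusoidal constraint data can produce two different periodic responses.

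## 1 Introduction

Consider the composite optimization problem (OP)
$$\min_{x\in\mathbb R^n} f(x)+g(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$
where $f$ is smooth and strongly convex, $g$ is convex, and $A\in\mathbb R^{m\times n}$. In [1], the multiplier $\lambda$ is the input of a proximal gradient plant, and a PI controller regulates the output $Ax-b$. The closed loop is the PI–PGD
$$\begin{cases}\dot x=-x+\operatorname{prox}_{\gamma g}\bigl(x-\gamma\nabla f(x)-\gamma A^\top\lambda\bigr),\\ \dot\lambda=k_{\rm p}A\dot x+k_{\rm i}(Ax-b).\end{cases}\tag{2}$$

The analysis in [1] rests on its Lemma 2: if $k_{\rm p}=k_{\rm i}$ and $\gamma\le 1/L$, then (2) is weakly contracting in a weighted Euclidean norm. The authors expect that other tunings will give tighter guarantees. Their restrictions come from one matrix inequality, so one might hope to remove them with a non-Euclidean norm or a state-dependent metric. We find exactly how much of this is possible.

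*Literature review:* PI control of the multipliers was proposed for smooth OPs in [2]. For $g=0$, strongly convex smooth costs and full-rank affine constraints, the closed loop is strongly contracting for all positive gains [3]; see also [4]. For dissipative Hamiltonian systems, [5] characterizes when one constant quadratic metric certifies contraction for all costs in a class.

Our upper bounds are scaled circle criteria. Such criteria are known to be necessary against time-varying operators with memory [6, 7]. Our lower bounds need a much more restricted object, namely a trajectory of one fixed convex OP. They use rotating matrices, as in the Markus–Yamabe example [8], and instability transverse to an invariant subspace, as in synchronization theory [9]. Rotating orbits of convex problems also appear in [10].

Stability and incremental stability are known to differ for Lur'e systems; see, e.g., [11]. The closest example we know in optimization is a convergent heavy-ball iteration whose derivatives diverge [12].

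*Contributions:* All results concern positive tunings and the class of OPs specified in Section 3.

1. We compute the worst-case Lyapunov exponent over the class and show that weighted Euclidean norms certify every larger growth rate (Theorem 1).
2. We give the exact region of tunings for which every OP in the class is weakly contracting (Theorem 2). The region does not grow if the metric may depend on the problem, the state and time, and need only exist near the equilibrium, provided it is equivalent to the Euclidean metric.
3. For every $k_{\rm i}>k_{\rm p}$ we construct a LASSO with Hessian $I/\gamma$ and five constraints that converges exponentially and has a positive Lyapunov exponent (Theorem 3). Thus, without a bound on $A$, the equal gains of [1] lie on the boundary of contractivity.
4. Apart from its boundary, the region of Theorem 2 also decides whether the primal response to time-varying constraints always forgets its initial condition (Theorem 4).

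## 2 Mathematical Preliminaries

We write $t_+=\max\{t,0\}$, entrywise for vectors, and $\mathrm j$ for the imaginary unit. The norm $\|\cdot\|$ is Euclidean, and $\|z\|_P^2=z^\top Pz$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with the real inner product.

**Symmetric Interpolation.** If $p\ne0$, a multiple of a reflection is a symmetric matrix of norm $\|q\|/\|p\|$ that maps $p$ to $q$. If $\langle p,q\rangle>0$, then $I-pp^\top/\|p\|^2+qq^\top/\langle p,q\rangle$ is positive definite and maps $p$ to $q$.

**Convex Analysis and Proximal Operators.** For $g$ convex, closed and proper, $\operatorname{prox}_{\gamma g}$ is firmly nonexpansive and is the gradient of a convex function. For $f$ $\rho$-strongly convex and $L$-smooth, the map $x\mapsto\nabla f(x)-\frac{L+\rho}2x$ is $\frac{L-\rho}2$-Lipschitz. See [13].

### 2.1 Contraction Theory and Lyapunov Exponents

Let $\phi_t$ be the flow of a globally Lipschitz vector field $F$. It has *growth rate at most $c$* in $\|\cdot\|_P$ if
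$$\|\phi_t(z)-\phi_t(\tilde z)\|_P\le \mathrm e^{ct}\|z-\tilde z\|_P\quad\text{for all }z,\tilde z\text{ and }t\ge0.$$
The case $c=0$ is weak contractivity [14].

**Definition 1 (Weak contractivity in some metric).** The flow is *weakly contracting in some metric near $z^\star$* if there are a neighborhood $U$ of $z^\star$, a constant $C$, and distances $d_t$ on $U$ with
$$C^{-1}\|z-\tilde z\|\le d_t(z,\tilde z)\le C\|z-\tilde z\|,$$
such that the $d_t$-distance between two solutions is nonincreasing while both remain in $U$.

This covers all norms and all continuous Riemannian and Finsler metrics.

**Definition 2 (Lyapunov exponent).** The exponent at $z$ is
$$\chi(z)=\limsup_{t\to\infty}\frac1t\log\ \limsup_{\tilde z\to z}\frac{\|\phi_t(\tilde z)-\phi_t(z)\|}{\|\tilde z-z\|}.$$

A growth rate at most $c$ implies $\chi\le c$. If $z^\star$ is globally exponentially stable and Definition 1 holds, then $\chi\le0$ everywhere, because all solutions from a bounded set stay in $U$ after a common time.

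For lower bounds, suppose that $F$ is differentiable at $\phi_t(z)$ for almost every $t$, and let $\xi\neq0$ solve $\dot\xi=DF(\phi_t(z))\xi$. Then
$$\chi(z)\ge\limsup_{t\to\infty}t^{-1}\log\|\xi(t)\|.\tag{3}$$
Indeed, on bounded intervals $\phi_t(z)+\varepsilon\xi(t)$ solves the ODE up to a defect that is $O(\varepsilon)$ uniformly and $o(\varepsilon)$ almost everywhere. Dominated convergence and Grönwall's inequality give $\phi_t(z+\varepsilon\xi(0))=\phi_t(z)+\varepsilon\xi(t)+o(\varepsilon)$.

## 3 The PI–PGD with Arbitrary Gains

Fix $0<\rho<L$, $a>0$, and a tuning $\gamma,k_{\rm p},k_{\rm i}>0$.

**Assumption.** The class $\mathcal P$ consists of the OPs (1), in all dimensions, such that

- (A1) $f$ is $\rho$-strongly convex and $L$-smooth, and $g$ is convex, closed and proper;
- (A2) $A$ has full row rank and $AA^\top\preceq aI_m$.

The vector fields (2) have a common Lipschitz constant on $\mathcal P$. We write $z=(x,\lambda)$ and
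$$v=x-\gamma\nabla f(x)-\gamma A^\top\lambda,\qquad u=\operatorname{prox}_{\gamma g}(v),\qquad \beta=\frac{\gamma(L+\rho)}2,\qquad\delta=\frac{\gamma(L-\rho)}2 .$$
For two solutions $z$ and $\tilde z$, set
$$e=x-\tilde x,\qquad\eta=\lambda-\tilde\lambda,\qquad w=u-\tilde u,\qquad\nu=\eta+(k_{\rm i}-k_{\rm p})Ae .$$

**Lemma 1 (Incremental dynamics).** *Let $E=(1-\beta)I+\gamma(k_{\rm i}-k_{\rm p})A^\top A$. Then $\dot e=-e+w$ and $\dot\nu=k_{\rm i}Aw$. Moreover, for every $\tau>0$,*
$$Q_\tau:=(1-\tau)\|w\|^2-\langle w,Ee\rangle+\gamma\langle Aw,\nu\rangle-\frac{\delta^2}{4\tau}\|e\|^2\le0.\tag{4}$$

*Proof.* The differential equations follow from (2). Write $\gamma(\nabla f(x)-\nabla f(\tilde x))=\beta e+r$, where $\|r\|\le\delta\|e\|$. Then $v-\tilde v=Ee-\gamma A^\top\nu-r$. Firm nonexpansiveness gives $\|w\|^2\le\langle w,v-\tilde v\rangle$. Combining this with $-\langle w,r\rangle\le\tau\|w\|^2+\delta^2\|e\|^2/(4\tau)$ gives (4). ∎

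The next lemma serves only to certify that our examples converge. Its Lyapunov function is of Popov type and is related to the gap functions used for projection networks [15]. We write $A_S$ for the columns of $A$ indexed by $S$.

**Lemma 2 (Stability test).** *Let an OP in $\mathcal P$ have an equilibrium $z^\star$, with corresponding value $v^\star$ of $v$. Suppose that $A_S$ has full row rank and that, for some $\vartheta>0$,*
$$\|\operatorname{prox}_{\gamma g}(v)-x^\star\|\ge\vartheta\|(v-v^\star)_S\|\quad\text{for all }v.$$
*Then $z^\star$ is globally exponentially stable. The hypothesis holds with $S=\{1,\dots,n\}$ whenever $g$ has a Lipschitz gradient.*

*Proof.* Take $\tilde z=z^\star$ and put $G=\gamma(\nabla f(x)-\nabla f(x^\star))+\gamma k_{\rm p}A^\top Ae$. Then $v-v^\star=e-G-\gamma A^\top(\eta-k_{\rm p}Ae)$. Hence, almost everywhere,
$$\dot v+(v-v^\star)=w-G-\dot G-\gamma A^\top\nu .$$
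Let $\psi$ be convex with $\nabla\psi=\operatorname{prox}_{\gamma g}$, and define
$$V=\bigl[\psi(v)-\psi(v^\star)-\langle x^\star,v-v^\star\rangle\bigr]+\langle e,G\rangle+\frac{\gamma}{2k_{\rm i}}\|\nu\|^2 .$$
The bracket lies in $[0,\frac12\|v-v^\star\|^2]$, and $\langle e,G\rangle\ge\gamma\rho\|e\|^2$. So $V$ lies between two positive multiples of $\|z-z^\star\|^2$. Using $w=e+\dot e$, we get
$$\dot V=\langle w,w-(v-v^\star)\rangle-\langle e,G\rangle-\langle\dot e,\dot G\rangle\le-\gamma\rho\bigl(\|e\|^2+\|\dot e\|^2\bigr).$$
Here $\langle\dot e,\dot G\rangle\ge\gamma\rho\|\dot e\|^2$ follows from strong monotonicity applied to difference quotients.

By hypothesis, $\vartheta\|(v-v^\star)_S\|\le\|e+\dot e\|$. Since $A_S^\top$ is injective, $\|\eta\|\le C(\|e\|+\|\dot e\|)$ for some $C$. Thus $\dot V\le-\varepsilon V$ for some $\varepsilon>0$. The last assertion follows from $v=u+\gamma\nabla g(u)$. ∎

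## 4 Contractivity of the PI Proximal-Gradient Dynamics

For $\kappa\ge0$, which stands for an eigenvalue of $A^\top A$, define
$$Z(s,\kappa)=\frac{s+\beta+\gamma\kappa(k_{\rm p}+k_{\rm i}/s)}{1+s}=1-\frac{1-\beta+\gamma\kappa(k_{\rm i}-k_{\rm p})}{1+s}+\frac{\gamma\kappa k_{\rm i}}s .$$
For $c>0$, we say that condition $(F_c)$ holds if there is $\tau>0$ such that
$$\operatorname{Re}Z(s,\kappa)\ge\tau+\frac{\delta^2}{4\tau|1+s|^2}\qquad\text{whenever }\operatorname{Re}s=c\text{ and }0<\kappa\le a.\tag{5}$$

We begin with the upper bound.

**Lemma 3 (Euclidean certificate).** *If $(F_c)$ holds, then for every OP in $\mathcal P$ the PI–PGD has growth rate at most $c$ in a norm $\|\cdot\|_P$ that does not depend on $f$, $g$ or $b$.*

*Proof.* In singular-vector coordinates of $A$, both the linear equations of Lemma 1 and the form $Q_\tau$ split into blocks with one scalar input. A singular value $\sqrt\kappa>0$ gives the controllable block
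$$\dot e=-e+w,\qquad\dot\nu=k_{\rm i}\sqrt\kappa\,w.$$
A direction in $\ker A$ gives the first equation alone, with $\kappa=0$.

Write a block as $\dot\xi=\mathsf A\xi+\mathsf Bw$, and let $q(\xi,w)$ be its part of $Q_\tau$. At $\xi=(sI-\mathsf A)^{-1}\mathsf Bw$, the Hermitian extension of $q$ equals
$$|w|^2\Bigl(\operatorname{Re}Z(s,\kappa)-\tau-\frac{\delta^2}{4\tau|1+s|^2}\Bigr).$$
This is nonnegative for $\operatorname{Re}s=c$, also at $\kappa=0$ by continuity. Lemma 6 in the Appendix gives a symmetric $\mathsf P$ with
$$2\xi^\top\mathsf P\bigl((\mathsf A-cI)\xi+\mathsf Bw\bigr)\le q(\xi,w)\quad\text{for all }\xi,w.$$

Since $q(\xi,0)\le0$ and $\mathsf A-cI$ is Hurwitz, $\mathsf P\succeq0$. If $\mathsf P\xi=0$, then $q(\xi,w)\ge0$ for all $w$. Taking $w=0$ gives $e=0$, and small $w$ of either sign then gives $\nu=0$. Hence $\mathsf P\succ0$.

The sum $V$ of the forms $\xi^\top\mathsf P\xi$ is positive definite in $z-\tilde z$ and satisfies $\dot V-2cV\le Q_\tau\le0$. ∎

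The converse takes two steps. We first find time-varying Hessians that produce growth. We then build a fixed OP with a trajectory that encounters exactly those Hessians.

**Lemma 4 (Rotating Hessians).** *Let $c\ge0$. For $l=1,\dots,N$, let $s_l=c+\mathrm j\omega_l\ne0$, $\kappa_l\in(0,a]$ and $\pi_l\ge0$, with $\sum_l\pi_l=1$. Suppose that*
$$\sum_l\pi_l\operatorname{Re}Z(s_l,\kappa_l)<\delta\Bigl(\sum_l\pi_l|1+s_l|^{-2}\Bigr)^{1/2}.\tag{6}$$
*On $\mathbb C^N$, put $A_1=\operatorname{diag}(\sqrt{\kappa_l})$ and $R(t)=\operatorname{diag}(\mathrm e^{\mathrm j\omega_lt})$. There are real symmetric $2N\times2N$ matrices $B_0,H_0$, with $\|B_0\|<\delta$ and $H_0\succ0$, such that the following holds. With $B(t)=R(t)B_0R(-t)$ and $H(t)=R(t)H_0R(-t)$, the system*
$$(I+H(t))(e+\dot e)=(1-\beta)e-B(t)e-\gamma A_1\eta,\qquad\dot\eta=k_{\rm p}A_1\dot e+k_{\rm i}A_1e\tag{7}$$
*has a solution $(e,\eta)=\mathrm e^{ct}(R(t)\hat e,R(t)\hat\eta)$ with $\hat e\ne0$.*

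*Proof.* Write $Z_l=Z(s_l,\kappa_l)$, and choose $\theta>0$ strictly between the two sides of (6). Set
$$\hat w_l=\sqrt{\pi_l},\qquad\hat e_l=\frac{\hat w_l}{1+s_l},\qquad\hat\eta_l=\sqrt{\kappa_l}\Bigl(k_{\rm p}+\frac{k_{\rm i}}{s_l}\Bigr)\hat e_l,\qquad\hat h_l=(\theta-Z_l)\hat w_l .$$
Then $\|\theta\hat w\|<\delta\|\hat e\|$ and $\langle\hat w,\hat h\rangle>0$. Symmetric interpolation gives $B_0$ and $H_0$ with the required bounds and with $B_0\hat e=-\theta\hat w$, $H_0\hat w=\hat h$.

The second equation of (7) holds by the choice of $\hat\eta$. The first reduces to $Z_l\hat w_l+\hat h_l-\theta\hat w_l=0$. ∎

**Lemma 5 (An expanding trajectory).** *If $c>0$ and $(F_c)$ fails, then some OP in $\mathcal P$ with $n\le7$ has a globally exponentially stable equilibrium and a point $z$ with $\chi(z)>c$.*

*Proof.* **(i) Choice of frequencies.** Let $\mathcal C$ be the convex hull of the planar points
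$$\bigl(\delta^2|1+s|^{-2},\ \operatorname{Re}Z(s,\kappa)\bigr),\qquad\operatorname{Re}s=c,\quad 0<\kappa\le a.$$
We claim that $\mathcal C$ meets the open convex set $\mathcal O=\{(X,Y):X>0,\ Y<\sqrt X\}$.

Otherwise a line separates the two sets. It is not vertical, since $X>0$ on $\mathcal C$ and $\mathcal O$ projects onto $(0,\infty)$. Hence there are $y_0,y_1$ such that $Y\ge y_0+y_1X$ on $\mathcal C$ and $y_0+y_1X\ge\sqrt X$ for all $X>0$. The second property forces $y_1=1/(4\tau)$ for some $\tau>0$, and $y_0\ge\tau$. This gives (5), a contradiction.

By Carathéodory's theorem, (6) holds with $N\le3$. It is strict, so it persists when the common real part of the $s_l$ is raised to some $c'>c$. Apply Lemma 4 with $c'$.

**(ii) The OP.** Write $x=(x_0,x_1)\in\mathbb R\times\mathbb R^{2N}$, and take $A=[\,0\ \ A_1]$ and $b=0$. Choose $\beta_0\in(\gamma\rho,\gamma L)$ with $\beta_0\ne1$, and put
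$$\sigma=\frac{1+\beta_0}2,\qquad T(x_0)=-\frac1\sigma\log|x_0| .$$
We obtain $\gamma f$ and $\gamma g$ from Lemma 7 in the Appendix, with the following data.

- For $\gamma f$, take $h=\beta_0$, $K(x_0)=\beta I+B(T(x_0))$, and the interval $(\gamma\rho,\gamma L)$.
- For $\gamma g$, take $h=1$, $K(x_0)=H\bigl(T(2x_0/(1-\beta_0))\bigr)$, and an interval $(0,h_+)$ containing $1$ and the spectrum of $H_0$.

The hypotheses of that lemma hold because $B(t)$ and $H(t)$ have constant spectra and bounded derivatives. The OP belongs to $\mathcal P$, the origin is an equilibrium, and $\nabla g$ is Lipschitz. By Lemma 2, the origin is globally exponentially stable.

**(iii) The trajectory.** When $x_1=0$ and $\lambda=0$, we have $u=((1-\beta_0)x_0/2,\,0)$. Hence $x(t)=(\mathrm e^{-\sigma t},0)$, $\lambda(t)=0$ is a solution. The vector field is smooth near each of its points, and
$$\gamma\nabla^2f(x(t))=\operatorname{diag}(\beta_0,\beta I+B(t)),\qquad\gamma\nabla^2g(u(t))=\operatorname{diag}(1,H(t)).$$
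The variational equation in the coordinates $(x_1,\lambda)$ is therefore (7). Lemma 4 and (3) give $\chi(z(0))\ge c'$. ∎

The two bounds match for every tuning.

**Theorem 1 (Worst-case Lyapunov exponent).** *Let $\gamma,k_{\rm p},k_{\rm i}>0$ and $c^\star=\inf\{c>0:(F_c)\text{ holds}\}$. Then $c^\star$ is finite and*
$$\sup_{\text{OP}\in\mathcal P}\ \sup_z\chi(z)=c^\star .$$
*For each $c>c^\star$ and each OP in $\mathcal P$, the PI–PGD has growth rate at most $c$ in a weighted Euclidean norm.*

*Proof.* Call the supremum $\chi^\star$. It is finite because the vector fields have a common Lipschitz constant. By Lemmas 3 and 5, for $c>0$, condition $(F_c)$ holds exactly when $c\ge\chi^\star$.

It remains to check that $\chi^\star\ge0$. Take the scalar OP with $f(x)=\rho x^2/2$, $g(x)=|x|$, $A=\sqrt a$ and $b=0$. Every point $(0,\lambda)$ with $|\lambda|\le a^{-1/2}$ is an equilibrium, so $\chi(0)\ge0$. The last assertion is Lemma 3. ∎

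Next, we describe the tunings with $c^\star=0$ in closed form. Define
$$\Theta=\gamma\rho-\gamma a\,(k_{\rm i}-k_{\rm p})_+-\Bigl(\frac{\gamma(L-\rho)}4-1\Bigr)_+^2 .$$

**Theorem 2 (Exact contractivity region).** *For $\gamma,k_{\rm p},k_{\rm i}>0$, the following are equivalent:*

- *(i) $\Theta\ge0$;*
- *(ii) for every OP in $\mathcal P$, the PI–PGD is globally weakly contracting in a weighted Euclidean norm;*
- *(iii) for every OP in $\mathcal P$ with a globally exponentially stable equilibrium, the PI–PGD is weakly contracting in some metric near that equilibrium;*
- *(iv) $c^\star=0$.*

*Proof.* Assume (i), and let $\tau=\min\{1,\delta/2\}$. Then $\beta-\tau-\delta^2/(4\tau)=\gamma\rho-(\delta/2-1)_+^2$. Consequently,
$$M_0:=\Bigl(1-\tau-\frac{\delta^2}{4\tau}\Bigr)I-E\succeq\Theta I$$
and
$$M:=2(1-\tau)I-E=M_0+\Bigl(1-\tau+\frac{\delta^2}{4\tau}\Bigr)I\succ0 .$$
For $V=\frac12e^\top Me+\frac\gamma{2k_{\rm i}}\|\nu\|^2$, Lemma 1 gives
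$$\dot V=Q_\tau-(1-\tau)\|w-e\|^2-e^\top M_0e\le-\Theta\|e\|^2 .\tag{8}$$
This proves (ii), which implies (iii) and, by Theorem 1, (iv).

Now suppose $\Theta<0$. For real $\omega\ne0$, put $r=|1+\mathrm j\omega|$. Then
$$r^2\Bigl(\operatorname{Re}Z(\mathrm j\omega,\kappa)-\frac\delta r\Bigr)=r^2-\delta r-1+\beta-\gamma\kappa(k_{\rm i}-k_{\rm p}).$$
The infimum over $r>1$ is $\gamma\rho-(\delta/2-1)_+^2-\gamma\kappa(k_{\rm i}-k_{\rm p})$. It is negative for $\kappa=a$ if $k_{\rm i}>k_{\rm p}$, and for small $\kappa>0$ otherwise. So there are $\omega\ne0$ and $\kappa\in(0,a]$ with
$$\operatorname{Re}Z(\mathrm j\omega,\kappa)<\delta/|1+\mathrm j\omega| .\tag{9}$$

This inequality persists at $s=c+\mathrm j\omega$ for small $c>0$. The right side of (5) is at least $\delta/|1+s|$ for every $\tau$, so $(F_c)$ fails. Lemma 5 now contradicts both (iii) and (iv). ∎

**Remark 1 (Comparison with [1]).** For $\gamma\le4/(L-\rho)$, and in particular for $\gamma\le1/L$, the region is $k_{\rm i}\le k_{\rm p}+\rho/a$. For $k_{\rm i}\le k_{\rm p}$, it is $\gamma\le4/(\sqrt L-\sqrt\rho)^2$.

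The proof of [1, Theorem 3(ii)] passes from local exponential stability to local contractivity. Theorem 2 shows that this implication fails when $\Theta<0$. The tunings treated in [1] have $\Theta>0$, so our examples do not contradict its statements.

## 5 Examples and Applications

The functions in Lemma 5 are built for the purpose. We now obtain expansion with the $\ell_1$ regularizer, and then give a consequence for time-varying constraints.

### 5.1 Equality-Constrained LASSO

Consider
$$\min_x\ \tfrac12(x-d)^\top W(x-d)+\alpha\|x\|_1\quad\text{s.t.}\quad Ax=b.\tag{10}$$
Here $0\prec W\preceq I/\gamma$, which is the step restriction of [1]. The matrix $A$ has full row rank, and its norm is unrestricted.

**Theorem 3 (Worst-case exponent for the LASSO).** *Fix $\alpha,\gamma,k_{\rm p},k_{\rm i}>0$. The supremum of $\chi$ over all problems (10) and all initial conditions is $(k_{\rm i}/k_{\rm p}-1)_+$.*

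*Moreover, for each $c$ with $0<c<k_{\rm i}/k_{\rm p}-1$, there is a problem (10) with $W=I/\gamma$ and $m=5$ that has a globally exponentially stable equilibrium and a point $z$ with $\chi(z)>c$.*

*Proof.* We use twice the identity
$$\operatorname{Re}\frac{k_{\rm p}s+k_{\rm i}}{s(s+1)}=\frac{k_{\rm i}\operatorname{Re}s}{|s|^2}-\frac{(k_{\rm i}-k_{\rm p})(1+\operatorname{Re}s)}{|1+s|^2}.\tag{11}$$

**(i) Upper bound.** Each problem (10) lies in a class $\mathcal P$ with $L=1/\gamma$, so $\delta<1/2$. Let $\operatorname{Re}s=c>(k_{\rm i}/k_{\rm p}-1)_+$. Then (11) is nonnegative, and hence $\operatorname{Re}Z(s,\kappa)\ge\operatorname{Re}Z(s,0)$. For $\tau=\delta/2$,
$$|1+s|^2\bigl(\operatorname{Re}Z(s,0)-\tau\bigr)-\frac{\delta^2}{4\tau}=\Bigl(1-\frac\delta2\Bigr)|1+s|^2-(1-\beta)(1+c)-\frac\delta2\ge(1+c)\gamma\rho .$$
So $(F_c)$ holds, and Lemma 3 gives the upper bound.

The scalar example in the proof of Theorem 1, with $g=\alpha|\cdot|$, shows that the supremum is nonnegative. From now on, fix $0<c<c'<k_{\rm i}/k_{\rm p}-1$.

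**(ii) A decaying clock.** Consider linear systems of the form
$$\dot y=-y-\Gamma\lambda,\qquad\dot\lambda=k_{\rm p}\dot y+k_{\rm i}y .\tag{12}$$
For constant scalar $\Gamma$, the characteristic polynomial is $s(s+1)+\Gamma(k_{\rm p}s+k_{\rm i})$.

Since $k_{\rm i}>k_{\rm p}$, we can choose $\sigma\in(1/2,1)$ with $k_{\rm i}(2\sigma-1)>k_{\rm p}\sigma^2$. Put
$$\Lambda=\operatorname{diag}\Bigl(\frac{2\sigma-1}{k_{\rm p}},\ \frac{2\sigma-1}{k_{\rm p}},\ \frac{\sigma(1-\sigma)}{k_{\rm i}-k_{\rm p}\sigma}\Bigr)\succ0 .$$
The first two entries give roots $-\sigma\pm\mathrm j\Omega$ with $\Omega>0$, and the third gives a root $-\sigma$. Thus, for every $\varepsilon_0>0$, system (12) with $\Gamma=\Lambda$ has a solution with
$$\lambda(t)=-\varepsilon_0\,\mathrm e^{-\sigma t}(\cos\Omega t,\ \sin\Omega t,\ 1).\tag{13}$$

**(iii) An unstable switching sequence.** Let $s=c'+\mathrm jN\Omega$. Since $k_{\rm i}c'<(k_{\rm i}-k_{\rm p})(1+c')$, we can fix an integer $N$ for which (11) is negative. Then
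$$\zeta=-\frac{s(s+1)}{k_{\rm p}s+k_{\rm i}}$$
has positive real part. Choose a positive definite matrix $H_0$ on $\mathbb R^2=\mathbb C$ that maps $1$ to $\zeta$, and write it as $H_0=\gamma(hI_2+2\xi_0\xi_0^\top)$ with $h>0$.

Let $R(t)$ be the rotation by $N\Omega t$, and let $\Gamma(t)=R(t)H_0R(-t)$. Then (12) has the solution
$$\lambda=\mathrm e^{st},\qquad y=-\frac{\zeta\,\mathrm e^{st}}{1+s}.$$
Its monodromy matrix over the period $T=2\pi/\Omega$ therefore has the eigenvalue $\mathrm e^{c'T}$.

For $l=1,\dots,J$, put $\theta_l=2\pi l/J$ and $\xi_l=\mathrm e^{\mathrm jN\theta_l}\xi_0$. Define
$$\Gamma_J(t)=\gamma(hI_2+2\xi_l\xi_l^\top)\quad\text{when }\Omega t\in(\theta_l-\pi/J,\ \theta_l+\pi/J)\pmod{2\pi}.$$
As $J\to\infty$, we have $\Gamma_J\to\Gamma$ in $L^\infty$, so the monodromy matrices converge. Fix $J\ge3$ such that the monodromy matrix for $\Gamma_J$ has spectral radius greater than $\mathrm e^{cT}$.

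**(iv) The LASSO.** Let $\Xi\in\mathbb R^{2\times J}$ have columns $\xi_l$, and let $D\in\mathbb R^{J\times3}$ have rows $\varepsilon(\cos\theta_l,\sin\theta_l,-\cos(\pi/J))$. Choose $\varepsilon>0$ so that $\Lambda/\gamma-2D^\top D\succ0$, and let $C$ be the positive definite square root of this matrix. With $n=5+3J$, set
$$A=\begin{bmatrix}C&0&D^\top&D^\top&-\sqrt2D^\top\\0&\sqrt h\,I_2&\Xi&-\Xi&0\end{bmatrix},\qquad x^\star=(\mathbf 1_5,\mathbf 0_{3J}),$$
$$W=I/\gamma,\qquad b=Ax^\star,\qquad d=x^\star+\gamma\alpha\mathbf 1_n .$$
Then $v=d-\gamma A^\top\lambda$, the proximal map is soft thresholding at level $\gamma\alpha$, and $(x^\star,0)$ is an equilibrium.

Lemma 2 applies with $S=\{1,\dots,5\}$ and $\vartheta=1/(1+2\gamma\alpha)$. Hence the equilibrium is globally exponentially stable.

**(v) The trajectory.** For small $\lambda$, the vector $u-x^\star$ equals $-\gamma A^\top\lambda$ in the first five coordinates and $(-\gamma A^\top\lambda)_+$ in the others. Split $\lambda=(\lambda_1,\lambda_2)$ and $Ax-b=(y_1,y_2)$ in $\mathbb R^3\times\mathbb R^2$. With $p=-\gamma D\lambda_1$ and $q=\gamma\Xi^\top\lambda_2$, the PI–PGD gives
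$$\begin{aligned}\dot y_1&=-y_1-\gamma C^2\lambda_1+D^\top\bigl[(p-q)_++(p+q)_+-2(-p)_+\bigr],\\ \dot y_2&=-y_2-\gamma h\lambda_2+\Xi\bigl[(p-q)_+-(p+q)_+\bigr],\\ \dot\lambda&=k_{\rm p}\dot y+k_{\rm i}y.\end{aligned}$$

These equations leave $y_2=\lambda_2=0$ invariant. On that subspace the first bracket equals $2p$, so $(y_1,\lambda_1)$ obeys (12) with $\Gamma=\Lambda$. Since $A$ is onto, for small $\varepsilon_0$ the PI–PGD has a solution in this subspace with $\lambda_1$ given by (13). Along it,
$$p_l(t)=\gamma\varepsilon\varepsilon_0\,\mathrm e^{-\sigma t}\bigl(\cos(\Omega t-\theta_l)-\cos(\pi/J)\bigr).$$

Except at isolated times, exactly one $p_l$ is positive and the others are negative. The vector field is differentiable at those points, and the variational equation for $(y_2,\lambda_2)$ is (12) with $\Gamma=\Gamma_J(t)$. Step (iii) and (3) give $\chi>c$. ∎

### 5.2 Time-Varying Constraints

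Let $b(\cdot)$ be continuously differentiable, and let the controller act on $y=Ax-b(t)$ through $\dot\lambda=k_{\rm p}\dot y+k_{\rm i}y$.

**Theorem 4 (Uniqueness of the primal response).** *Let $\gamma,k_{\rm p},k_{\rm i}>0$.*

- *(i) If $\Theta>0$, then for every OP in $\mathcal P$ and every $b(\cdot)$, any two solutions satisfy $x(t)-\tilde x(t)\to0$.*
- *(ii) If $\Theta<0$, there are $f,g,A$ satisfying (A1)–(A2), with $n=m=4$, such that every constant $b$ gives a globally exponentially stable equilibrium, while sinusoids $b(\cdot)$ of arbitrarily small amplitude give two periodic solutions with $\|x(t)-\tilde x(t)\|$ constant and positive.*

*Proof.* (i) The signal $b$ cancels in Lemma 1, so (8) still holds. Thus $z-\tilde z$ and $\dot e$ are bounded, and $e$ is square integrable. Barbalat's lemma gives $e\to0$.

(ii) By (9), Lemma 4 applies with $N=1$ and $c=0$. Let $B,H,e,\eta$ be as in that lemma. Write $x=(x_0,x_1)\in\mathbb C^2$ and take $A=\sqrt\kappa I_4$. Define $\gamma f$ and $\gamma g$ by Lemma 7, with the intervals used in Lemma 5 and the following data.

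- For $\gamma f$, take $h=\beta$ and $K(r\mathrm e^{\mathrm j\omega t})=\beta I+B(t)$ for $r>0$.
- For $\gamma g$, take $h=1$ and $K(r(1+\mathrm j\omega)\mathrm e^{\mathrm j\omega t})=H(t)$ for $r>0$.

Formula (14) shows that both functions are homogeneous of degree two, even in $x_1$, and invariant under simultaneous rotation of $x_0$ and $x_1$. For constant $b$, an equilibrium exists because $A$ is invertible and $g$ is differentiable. Lemma 2 shows that it is globally exponentially stable.

Set $x^\pm(t)=(\mathrm e^{\mathrm j\omega t},\pm\varepsilon_0e(t))$ and $u^\pm=x^\pm+\dot x^\pm$. For small $\varepsilon_0>0$, these curves stay in the interior of the region where the cutoff in (14) equals one. Define $\lambda^\pm$ by
$$\gamma\sqrt\kappa\,\lambda^\pm=-\dot x^\pm-\gamma\nabla f(x^\pm)-\gamma\nabla g(u^\pm),$$
which is equivalent to the first equation of (2).

By (7), the second component of $\lambda^\pm$ is $\pm\varepsilon_0\eta(t)$. By the symmetries, its first component is $\hat\lambda\,\mathrm e^{\mathrm j\omega t}$, with the same $\hat\lambda\in\mathbb C$ for both signs. Both pairs therefore satisfy the controller equation for
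$$b(t)=\Bigl(\Bigl(\sqrt\kappa-\frac{\hat\lambda}{k_{\rm p}+k_{\rm i}/(\mathrm j\omega)}\Bigr)\mathrm e^{\mathrm j\omega t},\ 0\Bigr).$$
Their primal distance is $2\varepsilon_0\|\hat e\|$. By homogeneity, $b$ and both solutions can be multiplied by any positive constant. ∎

## 6 Discussions and Conclusions

On the class (A1)–(A2), the contractivity lemma of [1] extends to the tunings with $\Theta\ge0$ and to no other positive tuning. In the worst case over this class, metrics equivalent to the Euclidean one certify nothing beyond constant quadratic metrics. Outside the region, exponential convergence can coexist with exponentially growing sensitivity to the initial condition, and with nonunique periodic responses.

These are worst-case statements. The expanding trajectories we exhibit lie in invariant subspaces, and the vector field is not differentiable at their limit. We make no claim about typical initial conditions. Two questions remain open: (i) the exact region for the LASSO under a prescribed bound on $A$, which may be larger than $\{\Theta\ge0\}$, and (ii) the case $\Theta=0$ of Theorem 4.

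## A Instrumental Results

**Lemma 6 (Kalman–Yakubovich–Popov [16, Theorem 1]).** *Let $(\mathsf A,\mathsf B)$ be a controllable real pair, where $\mathsf A$ has no eigenvalue on the imaginary axis, and let $q$ be a real quadratic form. Suppose that its Hermitian extension satisfies $q((\mathrm j\omega I-\mathsf A)^{-1}\mathsf Bw,w)\ge0$ for all real $\omega$ and complex $w$. Then there is a real symmetric $\mathsf P$ with $2\xi^\top\mathsf P(\mathsf A\xi+\mathsf Bw)\le q(\xi,w)$ for all real $\xi,w$.*

**Lemma 7 (Prescribing transverse Hessians).** *Let $0\le h_-<h<h_+$, and let $K$ be a smooth map from $\mathbb R^k\setminus\{0\}$ to symmetric matrices. Suppose that its eigenvalues lie in a compact subset of $(h_-,h_+)$, and that $\|D^lK(x_0)\|\le C\|x_0\|^{-l}$ for $l=1,2$.*

*Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Define*
$$\Phi(x_0,x_1)=\frac h2\|x\|^2+\frac12\,\varphi\Bigl(\varepsilon\log\frac{\|x_1\|}{\|x_0\|}\Bigr)\,x_1^\top\bigl(K(x_0)-hI\bigr)x_1,\tag{14}$$
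*where the last term is zero if $x_0=0$ or $x_1=0$. For small $\varepsilon>0$, the function $\Phi$ is $h_+$-smooth and is $C^\infty$ off the origin, and $\Phi-\frac{h_-}2\|\cdot\|^2$ is convex. Moreover, for $x_0\ne0$,*
$$\nabla\Phi(x_0,0)=(hx_0,0),\qquad\nabla^2\Phi(x_0,0)=\operatorname{diag}(hI,K(x_0)).$$

*Proof.* Write the last term of (14) as $\varphi_\varepsilon\Psi$, where $\varphi_\varepsilon$ is the cutoff and $\Psi=\frac12x_1^\top(K-hI)x_1$. The cutoff equals one near points with $x_1=0\ne x_0$, and zero near points with $x_0=0\ne x_1$. This gives smoothness off the origin and the two formulas.

On the support of the cutoff, $\|x_1\|/\|x_0\|\le \mathrm e^{-1/\varepsilon}\le\varepsilon$. There, uniformly for $\varepsilon\le1$ and $x_1\ne0$,
$$\nabla\varphi_\varepsilon=O(\varepsilon/\|x_1\|),\qquad\nabla^2\varphi_\varepsilon=O(\varepsilon/\|x_1\|^2),$$
$$\Psi=O(\|x_1\|^2),\qquad\nabla\Psi=O(\|x_1\|),\qquad\nabla^2\Psi=\operatorname{diag}(0,K-hI)+O(\varepsilon).$$
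Hence
$$\nabla^2\Phi=\operatorname{diag}\bigl(hI,(1-\varphi_\varepsilon)hI+\varphi_\varepsilon K\bigr)+O(\varepsilon),$$
which lies between $h_-I$ and $h_+I$ for small $\varepsilon$. Finally, $\Phi=O(\|x\|^2)$ and $\nabla\Phi=O(\|x\|)$, so $\Phi$ is $C^1$ at the origin. Integrating the Hessian bounds along segments completes the proof. ∎
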